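\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Exp}{\mathrm{Exp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Global Convergence for\\ Generalized Homogeneous Attitude Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The homogeneous attitude tracking controller of Zhou, Polyakov and Zheng for an unperturbed, fully actuated rigid body is revisited. A short proof of their global finite-time, exponential and nearly fixed-time stability theorem is given, for the same degrees $\mu\in[-1,1)$, under the same conditions on the parameters and with the same estimates. No general theorem on impulsive systems is needed. Instead, the scalar part of the error quaternion is compared with a cosine. This also gives an explicit lower bound on the time between jumps.
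\end{abstract}

\section{Introduction}

No continuous time-invariant feedback stabilizes the orientation of a rigid body globally \citep{CSM}. In exponential coordinates this obstruction appears as a jump: an attitude error that is about to leave the ball of radius $\pi$ is replaced by its antipode \citep{BOMP}. Linear PD laws in these coordinates are studied in \citet{BM} and \citet{YD}. Quaternion designs often keep their switchings apart by hysteresis \citep{MST,GV}. The model in exponential coordinates has no hysteresis, so one has to prove that its jumps do not accumulate.

\citet{ZPZ} applied the implicit Lyapunov function method \citep{PEP,Pol} to this model. Their main result (Theorem~3 there) gives global finite-time, exponential or nearly fixed-time stability, according to the sign of the homogeneity degree, with explicit estimates. They deduce it from a general theorem on impulsive systems (Theorem~2 there). The proof of the latter treats three parts of the boundary of the flow set in turn. To exclude accumulation of jumps, it extracts a convergent subsequence of pre-jump states, locates the limit on the edge of the jump set, and uses a uniform estimate of the vector field near that edge. The hypotheses of the general theorem must then be verified for the rigid body.

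We know of no other proof of this result. The closest short argument is that of \citet{JB} for a logarithmic PD law. For particular gains, they show that the set of half-turns is not invariant. They give no convergence rate for this law and do not estimate the time between crossings of that set.

Our proof rests on one observation. The attitude error $\theta_e$ can jump only at a zero of $q=\cos(|\theta_e|/2)$, and in closed loop
\[
4\ddot q+|\omega_e|^2q>0\qquad\text{whenever }\dot q<0,
\]
where $\omega_e$ is the angular velocity error. The inequality is linear in $q$, so it treats shallow and deep excursions into the ball alike. The paper makes two contributions.
\begin{itemize}
\item The theorem of \citet{ZPZ} is proved in full without their impulsive theorem. The subsequence argument, the uniform estimate near the edge of the jump set and the verification of the abstract hypotheses are replaced by a second-derivative test (Lemma~\ref{lem:dwell}). The degree $\mu=-1$, for which the feedback is discontinuous at the origin, needs no separate treatment.
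\item The same test shows that the jumps of this closed-loop system are at least $\pi/\sup|\omega_e|$ apart, and hence that its solutions are unique.
\end{itemize}

The controller, the Lyapunov function and the reasons for its decay along flows and at jumps are due to \citet{ZPZ}. Their rate constant is defined by that calculation, and we redo it in normalized variables. The tools in Lemma~\ref{lem:dwell} are classical: the second-order equation for a unit quaternion (see, e.g., \citealp{US}) and Sturm comparison in its maximum principle form \citep[Chapter~1]{PW}. Part (i) of the lemma is a sign observation that also underlies the arguments of \citet{JB} and \citet{ZPZ}. The second derivative of the constraint plays a similar role in Zeno criteria for mechanical impacts \citep{LA}. The new step is part (ii).

Section~\ref{sec:prob} states the problem and Section~\ref{sec:hom} introduces the homogeneous norm. Section~\ref{sec:main} contains the lemma and the theorem. Two standard kinematic identities are checked in the appendix.

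\section*{Notation}

$\R_+=[0,\infty)$; $|\cdot|$ is the Euclidean norm; $P\succ0$ means that $P$ is symmetric and positive definite; $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of a symmetric matrix; $x^\wedge\in\mathfrak{so}(3)$ is the matrix of $y\mapsto x\times y$; $\Exp(x)=\exp(x^\wedge)$; $\xi^-(t)$ is the left limit of $\xi$ at $t$; $\overline{\cC}$ is the closure of $\cC$.

\section{Problem statement}\label{sec:prob}

A rigid body with orientation $R\in SO(3)$, body angular velocity $\omega\in\R^3$, inertia matrix $J\succ0$ and control torque $M\in\R^3$ obeys
\begin{equation}\label{eq:body}
\dot R=R\omega^\wedge,\qquad J\dot\omega=-\omega\times J\omega+M .
\end{equation}
A reference $R_d\in C^2(\R_+,SO(3))$ is given, and $\omega_d$ is defined by $\dot R_d=R_d\omega_d^\wedge$. A feedback solves the \emph{finite-time tracking problem} if, from every initial state, $R(t)=R_d(t)$ for all sufficiently large $t$.

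\section{Homogeneous norm}\label{sec:hom}

We recall, with proofs, the facts needed about the canonical homogeneous norm \citep{Pol}. Let $G_\dn$ be a diagonal matrix with positive diagonal, and let
\[
\dn(s)=e^{sG_\dn},\qquad \|\xi\|=\sqrt{\xi^\top P\xi},\qquad P\succ0,\qquad S:=PG_\dn+G_\dn P\succ0 .
\]
For $\xi\ne\zero$, the function $s\mapsto\|\dn(-s)\xi\|^2$ has derivative $-\xi^\top\dn(-s)S\dn(-s)\xi<0$ and runs from $+\infty$ to $0$. Hence there is exactly one $V>0$ such that
\[
z:=\dn(-\ln V)\xi\quad\text{satisfies}\quad z^\top Pz=1 .
\]
This number is the \emph{canonical homogeneous norm} $V(\xi)=\|\xi\|_\dn$, and we set $V(\zero)=0$. It is smooth away from $\zero$ by the implicit function theorem. For $r>0$,
\begin{equation}\label{eq:level}
V(\xi)\le r\iff\|\dn(-\ln r)\xi\|\le1 .
\end{equation}
So the sublevel sets of $V$ are solid ellipsoids centred at $\zero$, and they shrink to $\zero$ as $r\to0$. In particular, $V$ is continuous.

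Along a $C^1$ curve avoiding $\zero$ we have $\dot z=\dn(-\ln V)\dot\xi-(\dot V/V)G_\dn z$ and $z^\top P\dot z=0$. Therefore
\begin{equation}\label{eq:Vdot}
\dot V=V\,\frac{2z^\top P\,\dn(-\ln V)\dot\xi}{z^\top Sz}.
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Error dynamics on $\mathfrak{so}(3)$}\label{sec:err}

Write $R_e=RR_d^\top=\Exp(\theta_e)$ with $|\theta_e|\le\pi$, and put $\omega_e=R_d(\omega-\omega_d)$. Then $\dot R_e=R_e\omega_e^\wedge$, which in exponential coordinates reads $\dot\theta_e=J_r^{-1}(\theta_e)\omega_e$ (see the appendix). Also $\dot\omega_e=R_d(\omega_d^\wedge\omega+\dot\omega-\dot\omega_d)$, so the torque
\begin{equation}\label{eq:M}
M=J\big[R_d^\top u-\omega_d^\wedge\omega+\dot\omega_d\big]+\omega\times J\omega
\end{equation}
gives $\dot\omega_e=u$. The error $\xi=(\theta_e,\omega_e)$ is thus described by the impulsive system \citep{BOMP,ZPZ}
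\begin{subequations}\label{eq:sys}
\begin{align}
&\dot\theta_e=J_r^{-1}(\theta_e)\omega_e,\quad\dot\omega_e=u, &&\xi^-\in\cC=\{|\theta_e|<\pi\},\label{eq:flow}\\
&\xi=\Pi\xi^-:=(-\theta_e^-,\omega_e^-), &&\xi^-\in\cD=\{|\theta_e|=\pi,\ \theta_e^\top\omega_e>0\}.\label{eq:jump}
\end{align}
\end{subequations}
A jump changes neither $R$ nor $\omega$, because $\Exp(\theta_e)=\Exp(-\theta_e)$ when $|\theta_e|=\pi$.

A \emph{solution} from $\xi^-(0)\in\overline{\cC}$ is a right-continuous function with left limits that lies in $\cC$ for almost all $t$. It satisfies \eqref{eq:flow} in integral form on every interval spent in $\cC$, obeys \eqref{eq:jump} when $\xi^-\in\cD$, and has $\xi=\xi^-$ at all other times. Its jumps are not assumed to be isolated.

\subsection{Time between jumps}

The right-hand side of \eqref{eq:flow} is defined for all $|\theta_e|<2\pi$. On this domain consider the unit quaternion of $R_e$,
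\[
q=\cos\frac{|\theta_e|}{2},\qquad v=\frac{\sin(|\theta_e|/2)}{|\theta_e|}\,\theta_e .
\]
Here $q$ has the sign of $\pi-|\theta_e|$, and $v$ is a positive multiple of $\theta_e$. Along \eqref{eq:flow} they obey the usual quaternion kinematics
\begin{equation}\label{eq:quat}
2\dot q=-v^\top\omega_e,\qquad 2\dot v=q\,\omega_e+v\times\omega_e .
\end{equation}

\begin{lemma}\label{lem:dwell}
Let $(\theta_e,\omega_e)\in C^1([a,b],\R^6)$, $a<b$, satisfy the differential equations in \eqref{eq:flow}, with $|\theta_e|<2\pi$ and $|\theta_e(a)|=\pi$. Assume that
\begin{equation}\label{eq:sign}
\theta_e^\top u<0\quad\text{whenever}\quad\theta_e\ne\zero\ \text{ and }\ \theta_e^\top\omega_e\ge0 .
\end{equation}
\begin{itemize}
\item[(i)] If $\theta_e^\top\omega_e\le0$ at $t=a$, then $|\theta_e(t)|<\pi$ for all $t>a$ close to $a$.
\item[(ii)] If $|\theta_e|<\pi$ on $(a,b)$, $|\theta_e(b)|=\pi$ and $|\omega_e|\le\Omega$ on $[a,b]$ with $\Omega>0$, then $b-a\ge\pi/\Omega$.
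\end{itemize}
\end{lemma}

\begin{proof}
Differentiating the first equation of \eqref{eq:quat} and using the second gives $4\ddot q+|\omega_e|^2q=-2v^\top u$. So, by \eqref{eq:sign},
\begin{equation}\label{eq:osc}
4\ddot q+|\omega_e|^2q>0\quad\text{whenever}\quad v\ne\zero\ \text{ and }\ \dot q\le0 .
\end{equation}

(i) We have $q(a)=0$ and $\dot q(a)\ge0$. If $\dot q(a)=0$, then $\ddot q(a)>0$ by \eqref{eq:osc}. In either case $q>0$ just after $a$.

(ii) Suppose that $b-a<\pi/\Omega$. Then $\psi(t)=\cos\frac{\Omega(t-a)}{2}$ is positive on $[a,b]$, and $q/\psi$ attains its maximum $m>0$ at some $s\in(a,b)$. The function $q-m\psi$ attains its maximum $0$ at $s$, so
\[
\dot q(s)=m\dot\psi(s)<0,\qquad 4\ddot q(s)\le4m\ddot\psi(s)=-\Omega^2q(s)\le-|\omega_e(s)|^2q(s).
\]
Since $\dot q(s)\ne0$ forces $v(s)\neq\zero$, this contradicts \eqref{eq:osc}.
\end{proof}

\subsection{Homogeneous attitude control on $\mathfrak{so}(3)$}

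The next statement is Theorem~3 of \citet{ZPZ}, whose matrix $K_2$ is $k_2I_3$. Uniqueness and the bound on the time between jumps have been added.

\begin{theorem}\label{thm:main}
Let $\mu\in[-1,1)$, $0\prec K_1\in\R^{3\times3}$, $k_2>0$, $K=[-K_1\ \ {-k_2I_3}]$ and $c=\max_{|\theta_e|\le\pi}\lambda_{\max}(J_r^{-1}+J_r^{-\top})$. Let
\begin{equation}\label{eq:eps}
0<\varepsilon<\min\left\{\frac{2\sqrt{1-\mu}}{(2-\mu)\sqrt{\lambda_{\max}(K_1)}},\ \frac{4k_2}{2c\lambda_{\max}(K_1)+k_2^2}\right\},
\end{equation}
\[
G_\dn=\begin{bmatrix}(1-\mu)I_3&\zero\\ \zero&I_3\end{bmatrix},\quad
P=\begin{bmatrix}I_3&\varepsilon I_3\\ \varepsilon I_3&K_1^{-1}\end{bmatrix},\quad
W=\begin{bmatrix}2\varepsilon K_1&\varepsilon k_2I_3\\ \varepsilon k_2I_3&2k_2K_1^{-1}-\varepsilon cI_3\end{bmatrix}.
\]
Then $P$, $S=PG_\dn+G_\dn P$ and $W$ are positive definite. Put
\[
u_{hom}=\|\xi\|_\dn^{1+\mu}K\dn(-\ln\|\xi\|_\dn)\xi,\quad u_{hom}(\zero)=\zero,\qquad
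\tilde\rho=\frac{\lambda_{\min}(P^{-1/2}WP^{-1/2})}{\lambda_{\max}(P^{-1/2}SP^{-1/2})}.
\]
From every initial state in $\overline{\cC}$, the system \eqref{eq:sys} with $u=u_{hom}$ has a unique solution on $\R_+$. Any two of its jumps are at least $\pi\sqrt{\lambda_{\min}(P)}/\|\xi(0)\|_\dn$ apart. The system is globally uniformly
\begin{itemize}
\item finite-time stable if $\mu<0$, with $\xi(t)=\zero$ for $t\ge\|\xi(0)\|_\dn^{-\mu}/(-\mu\tilde\rho)$;
\item exponentially stable if $\mu=0$, with $\|\xi(t)\|_\dn\le e^{-\tilde\rho t}\|\xi(0)\|_\dn$ for $t\ge0$;
\item nearly fixed-time stable if $\mu>0$, with $\|\xi(t)\|_\dn\le r$ for all $r>0$ and $t\ge1/(\tilde\rho\mu r^\mu)$.
\end{itemize}
For $\mu<0$, the torque \eqref{eq:M} with $u=u_{hom}$ solves the finite-time tracking problem for \eqref{eq:body}.
\end{theorem}

\begin{proof}
In an orthonormal eigenbasis of $K_1$, the matrices $P$, $S$, $W$ split into $2\times2$ blocks with positive upper left entries. For an eigenvalue $\lambda$ of $K_1$ the determinants of these blocks are, respectively,
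\[
\lambda^{-1}-\varepsilon^2,\qquad 4(1-\mu)\lambda^{-1}-(2-\mu)^2\varepsilon^2,\qquad \varepsilon\big(4k_2-\varepsilon(2c\lambda+k_2^2)\big).
\]
They are positive by \eqref{eq:eps} and $4(1-\mu)\le(2-\mu)^2$. Hence $P,S,W\succ0$.

\smallskip
\emph{Decay.} For $\xi\in\overline{\cC}\setminus\{\zero\}$ let $V=\|\xi\|_\dn$ and $z=(x,y)=(V^{\mu-1}\theta_e,\,V^{-1}\omega_e)$. Along the flow, $\dn(-\ln V)\dot\xi=V^\mu f$ with $f=(J_r^{-1}y,\,-K_1x-k_2y)$. Since $\theta_e^\top J_r^{-1}=\theta_e^\top$, we have $x^\top J_r^{-1}y=x^\top y$, and so
\begin{align*}
z^\top Pf&=(x+\varepsilon y)^\top J_r^{-1}y-(\varepsilon x+K_1^{-1}y)^\top(K_1x+k_2y)\\
&=\varepsilon y^\top J_r^{-1}y-\varepsilon x^\top K_1x-\varepsilon k_2x^\top y-k_2y^\top K_1^{-1}y\ \le\ -\tfrac12z^\top Wz .
\end{align*}
By \eqref{eq:Vdot} and $z^\top Pz=1$,
\begin{equation}\label{eq:decay}
\dot V\le-\frac{z^\top Wz}{z^\top Sz}\,V^{1+\mu}\le-\tilde\rho\,V^{1+\mu}.
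\end{equation}
In particular, no solution can leave $\zero$. For $\xi\in\cD$ we have $\|(-x,y)\|^2=1-4\varepsilon x^\top y<1$, so $V(\Pi\xi)\le V(\xi)$ by \eqref{eq:level}.

\smallskip
\emph{Existence.} The feedback $u_{hom}=-V^{2\mu}K_1\theta_e-k_2V^\mu\omega_e$ is smooth away from $\zero$ and satisfies \eqref{eq:sign}. Call a time with $|\theta_e|=\pi$ a \emph{contact}. From a nonzero initial state, apply $\Pi$ if the state is in $\cD$, follow the flow until the next contact, and repeat. As $\Pi$ reverses the sign of $\theta_e^\top\omega_e$, every piece starts outside $\cD$. By Lemma~\ref{lem:dwell}(i) it lies in $\cC$ immediately after its start.

Since $V$ never increases, the state stays in a compact subset of $\overline{\cC}$, and
\[
|\omega_e|=V|y|\le\Omega:=\|\xi(0)\|_\dn/\sqrt{\lambda_{\min}(P)} .
\]
By Lemma~\ref{lem:dwell}(ii), contacts are at least $\pi/\Omega$ apart. The construction therefore covers $\R_+$, unless $V$ tends to $0$ at a finite time. In that case continue by $\xi=\zero$. The integral form of \eqref{eq:flow} still holds, because $u_{hom}=V^{1+\mu}Kz$ is bounded along the trajectory.

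\smallskip
\emph{Uniqueness.} Along any solution $|\theta_e|$ and $\omega_e$ are continuous, so the contacts form a closed set of measure zero. Between any two contacts there is thus an interval as in Lemma~\ref{lem:dwell}(ii), and $\xi\neq\zero$ on it. Hence every compact time interval contains finitely many contacts. By uniqueness for the flow, the solution is the one constructed above.

\smallskip
\emph{Estimates.} Since $V$ never increases, \eqref{eq:level} gives Lyapunov stability. Integrate \eqref{eq:decay} over the finitely many pieces in $[0,t]$. With $V_0=\|\xi(0)\|_\dn$, as long as $V(t)>0$ we get
\[
\frac{V(t)^{-\mu}-V_0^{-\mu}}{\mu}\ge\tilde\rho\,t\quad(\mu\ne0),\qquad \ln\frac{V_0}{V(t)}\ge\tilde\rho\,t\quad(\mu=0).
\]
The three estimates follow. They are uniform in the initial time because the closed-loop system is time-invariant. Finally, by Section~\ref{sec:err}, the motion of \eqref{eq:body} under the torque \eqref{eq:M} is $R=\Exp(\theta_e)R_d$, $\omega=\omega_d+R_d^\top\omega_e$. So $R=R_d$ and $\omega=\omega_d$ once $\xi=\zero$.
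\end{proof}

\section{Conclusion}

The stability theorem for the homogeneous attitude controller follows from two scalar inequalities. The decay estimate \eqref{eq:decay} gives the convergence rates and bounds the angular velocity error. The oscillator inequality \eqref{eq:osc} turns that bound into a minimal time between jumps. The second step uses the feedback only through the sign condition \eqref{eq:sign}, so it is available for other attitude controllers with this property. The general impulsive theorem of \citet{ZPZ} and their results on perturbed systems are neither used nor reproved here.

\section*{Appendix: kinematics on $SO(3)$ and $\mathfrak{so}(3)$}

Let $\phi=|\theta|<2\pi$. In the coordinates $R=\Exp(\theta)$, the equation $\dot R=R\omega^\wedge$ is equivalent to $\dot\theta=J_r^{-1}(\theta)\omega$, where
\[
J_r^{-1}(\theta)=I_3+\frac12\theta^\wedge+\frac{1-\frac\phi2\cot\frac\phi2}{\phi^2}\,(\theta^\wedge)^2
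\]
is the inverse right Jacobian \citep{Chi}. It is smooth for $\phi<2\pi$, with $J_r^{-1}(\zero)=I_3$. From $\theta^\top\theta^\wedge=\zero$ we get $\theta^\top J_r^{-1}=\theta^\top$.

To check \eqref{eq:quat}, let $\theta=\phi n\ne\zero$ and $\omega_\perp=\omega-(n^\top\omega)n=-(n^\wedge)^2\omega$. The components of $\dot\theta=J_r^{-1}\omega$ along $n$ and orthogonal to $n$ give
\[
\dot\phi=n^\top\omega,\qquad 2\dot n=n\times\omega+\cot\tfrac\phi2\;\omega_\perp .
\]
For $q=\cos\frac\phi2$ and $v=n\sin\frac\phi2$ it follows that $2\dot q=-v^\top\omega$ and
\[
2\dot v=q\,(n^\top\omega)n+v\times\omega+q\,\omega_\perp=q\,\omega+v\times\omega .
\]
Both $q$ and $v$ are smooth functions of $\theta$, so these identities extend to $\theta=\zero$ by continuity.

\end{document}
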